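# Training a Sigsoftmax Layer on Fixed Hidden Vectors: A Square-Root Threshold for Perplexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigsoftmax is an output activation function that removes the rank bound known as the softmax bottleneck at no cost in parameters. However, it gives up the convexity that makes a softmax layer easy to train. In this paper, we determine what this costs in the worst case, when the hidden vectors are fixed and the output weights and biases are trained. Let $M$ be the vocabulary size and $\mathcal P$ the optimal training perplexity of sigsoftmax. We show that the optimal perplexity of softmax is at most $\min\{\mathcal P^2,\frac{\sqrt M+1}{2}\mathcal P\}$, which gives a polynomial-time approximation algorithm for sigsoftmax. Unless $\mathsf P=\mathsf{NP}$, no such algorithm can lower the exponent $2$ or reduce the factor to $\sqrt M/2$. In fact, for every fixed $M\ge3$, it is NP-hard to distinguish $\mathcal P\le2\sqrt{M-1}+\varepsilon$ from $\mathcal P\ge M-\varepsilon$. For growing $M$, the exponent remains optimal for hidden vectors of length at most $M^\varepsilon$. Under Lipschitz and tail conditions, every other pointwise replacement of the exponential that has a non-affine logarithm also makes this training problem NP-hard.

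## 1 Introduction

Neural language models usually turn a hidden vector into a distribution over $M$ tokens by a linear layer followed by softmax. The negative log-likelihood is then convex in the parameters of that layer, so the layer can be optimized globally for given hidden vectors. On the other hand, Yang et al. [16] showed that the resulting log-probabilities have low rank. Kanai et al. [13] traced this softmax bottleneck to the linearity of $\log\exp(z)$. They listed properties that a replacement for the exponential should have, and proposed sigsoftmax. It can approximate softmax, escapes the rank bound, and needs no new parameters.

However, a rank argument leaves two questions open. It does not say how much lower the perplexity can become. It also does not say whether better weights can be found, since the loss of sigsoftmax is not convex.

In this paper, we answer both questions in the worst case, for an output layer with unconstrained weights and biases on fixed hidden vectors. We show the following.

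1. Sigsoftmax can reduce the perplexity of softmax at most to its square root, and by a factor of at most $(\sqrt M+1)/2$ (Theorem 1).
2. An advantage of nearly this size occurs, but it is NP-hard to detect. For fixed $M\ge3$, perplexity $2\sqrt{M-1}+\varepsilon$ is hard to tell from $M-\varepsilon$, which is almost that of uniform guessing. For $M\ge5$, below $2\sqrt{M-1}$, a linear program finds a layer with another monotone activation that beats uniform guessing (Theorem 3).
3. The square root remains optimal for growing $M$ and hidden vectors of length at most $M^\varepsilon$. This holds even against mixtures of constantly many layers with affine logits and arbitrary increasing activations (Theorem 4).
4. Hardness holds for every activation whose logarithm is Lipschitz and not affine, subject to a regularity condition that holds for the usual tails (Theorem 2).

Thus, in terms of worst-case guarantees, training a softmax layer is essentially the best efficient way to train a sigsoftmax layer.

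## 2 Preliminaries

### 2.1 Softmax and sigsoftmax

We write $[M]=\{1,\dots,M\}$ and $n=M-1$. Logarithms are natural, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. A function $g:\mathbb R\to(0,\infty)$ defines

$$[f_g(z)]_i=\frac{g(z_i)}{\sum_{m=1}^M g(z_m)}.\tag{1}$$

Softmax $f_s$ has $g(z)=e^z$. Sigsoftmax $f_{ss}$ has $g(z)=e^z\sigma(z)$, where $\sigma(z)=1/(1+e^{-z})$. The sigmoid-based function of [13] has $g=\sigma$.

Let $\varphi=\log g$. Kanai et al. ask that $g$ be non-negative and increasing, that $\varphi$ be nonlinear, and that the gradient be numerically stable. We formalize the last requirement by asking that $\varphi$ be Lipschitz. Each loss $\ell_y(z)=-\log[f_g(z)]_y$ is then Lipschitz.

For sigsoftmax, $\varphi'=2-\sigma$ decreases from $2$ to $1$. With $\xi_m=z_m-z_y$, this gives

$$\frac1{[f_{ss}(z)]_y}\ge1+\sum_{m\ne y}\exp\big(\min\{\xi_m,2\xi_m\}\big),\tag{2}$$

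$$\lim_{S\to\infty}f_{ss}(z+S\mathbf 1)=f_s(z),\qquad\lim_{S\to\infty}f_{ss}(z-S\mathbf 1)=f_s(2z).\tag{3}$$

The first limit is the argument behind Theorem 4 of [13]. Together, the limits show that a common shift of the logits switches sigsoftmax between two temperatures.

### 2.2 Training of the output layer

An *output function* $F$ maps $\mathbb R^k$ to probability vectors on $[M]$. A *dataset* is a list of pairs $(h_t,y_t)\in\mathbb Q^d\times[M]$, $t\in[N]$, with repetitions allowed. The optimal perplexity of $F$ is

$$\mathcal P_F=\inf_{W\in\mathbb R^{k\times d},\ b\in\mathbb R^k}\exp\Big(-\frac1N\sum_{t=1}^N\log[F(Wh_t+b)]_{y_t}\Big).$$

We write $\mathcal P_s$ for softmax and $\mathcal P_{ss}$ for sigsoftmax. Both are at most $M$, as zero weights show. The dimension $d$ is part of the input.

We say that it is *NP-hard to distinguish* two properties if a polynomial-time map sends satisfiable 3-CNF formulas to datasets with the first property, and unsatisfiable ones to datasets with the second.

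### 2.3 Mixtures

Mixture of softmax (MoS) [16] and mixture of sigsoftmax (MoSS) [13] average $K$ distributions with weights produced by a gate. We treat them as output functions of $k=K(M+1)$ logits, all affine in $h$. The original models also contain a tanh layer. We do not analyze the training of that layer.

### 2.4 Related work

Ganea et al. [7] generalized sigsoftmax by learning the increasing function $g$. They studied the resulting rank and characterized the optimal cross entropy of softmax by maximum entropy. Basri and Jacobs [3] showed that softmax can fit the probabilities of the most likely tokens despite the bottleneck. Godey and Artzi [9] studied its effect on gradients. These studies do not address the computational complexity of training the modified layer.

For a single neuron, Auer et al. [2] showed that a loss that does not match the activation can have exponentially many local minima. Šíma [15] proved NP-hardness for a sigmoidal neuron with squared loss. Diakonikolas et al. [5] excluded constant-factor approximation of the squared loss under an average-case assumption. Noisy halfspaces are NP-hard to learn even weakly [11], also by functions of constantly many halfspaces [8]. In these last results, almost perfect prediction is hard to tell from much worse prediction. Theorem 1 shows that sigsoftmax behaves differently, since its cross entropy can be approximated within a factor of essentially two. To our knowledge, no approximation or hardness bound was known for it.

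Our reduction adapts an established method. Matching moments to hide labels from halfspaces comes from Khot and Saket [14] and Feldman et al. [6]. The constraint subspace and the decoding in Lemma 1 follow Guruswami et al. [12] and Briët et al. [4]. Our contributions are the distributions that this method hides, the matching algorithms, and the resulting thresholds.

## 3 Proposed analysis

### 3.1 Reanalysis of the advantage of sigsoftmax

We first compare the probabilities that the two functions assign to a token.

**Theorem 1.** *For every $z\in\mathbb R^M$ and $y\in[M]$,*

$$[f_s(2z)]_y\ge[f_{ss}(z)]_y^2,\qquad[f_s(z)]_y\ge\frac{2}{\sqrt M+1}[f_{ss}(z)]_y.\tag{4}$$

*Consequently, every dataset satisfies*

$$\mathcal P_{ss}\le\mathcal P_s\le\min\Big\{\mathcal P_{ss}^2,\ \frac{\sqrt M+1}{2}\mathcal P_{ss}\Big\}.$$

*For $0<\varepsilon\le1$, a sigsoftmax layer with perplexity at most $(1+\varepsilon)\mathcal P_s$ can be computed in time polynomial in $M$, the input size, and $1/\varepsilon$.*

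*Proof.* Let $U=\sum_{\xi_m>0}e^{\xi_m}$. For the remaining $m\ne y$, let $x_m=e^{\xi_m}$, and put $V=\sum x_m^2$. By Eq. (2), $1/[f_{ss}(z)]_y\ge1+U+V$. The first inequality follows from

$$1/[f_s(2z)]_y\le1+U^2+V\le(1+U+V)^2.$$

Let $\rho=(\sqrt M+1)/2$, so that $n/(4\rho)=\rho-1$. Since $x\le\rho x^2+1/(4\rho)$,

$$1/[f_s(z)]_y=1+U+\sum x_m\le\rho+U+\rho V\le\rho(1+U+V).$$

This proves Eq. (4). Taking geometric means over the dataset gives the upper bounds on $\mathcal P_s$. Shifting all biases and using Eq. (3) gives $\mathcal P_{ss}\le\mathcal P_s$.

The algorithm solves the convex softmax problem and then makes this shift. Its running time is verified in Appendix A.1. ∎

Because Eq. (4) is pointwise, it applies to any network and any test set. For example, replacing sigsoftmax by softmax and doubling the last layer at most squares the perplexity.

### 3.2 Alternative functions and the cost of the desirable properties

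To state lower bounds against many output functions at once, we use the following class. A *cell* of a family of halfspaces is a maximal set of points that belong to the same members of the family. Halfspaces may be open, closed, or degenerate.

**Definition 1.** An output function is *tame* if, for every $\beta>0$, there is a finite family of halfspaces such that each coordinate of the function varies by at most $\beta$ on each cell.

Softmax, sigsoftmax, the sigmoid-based function, MoS and MoSS are tame. So is $f_g$ whenever $\varphi'$ is continuous and has finite positive limits at $\pm\infty$. We prove these facts in Appendix B.

The next lemma hides distributions that agree in their first two moments. Its proof is in Appendix A.2.

**Lemma 1.** *Fix $J\in\mathbb N$, $C\ge1$ and $0<\eta<1$. Let $\Psi$ be a 3-CNF formula. Let $\nu_1,\dots,\nu_M$ be uniform distributions on equally long lists of vectors in $\mathbb Q^D$. Suppose that for some $s>0$, all $y$, and all $a\in\mathbb R^D$, a vector $X\sim\nu_y$ satisfies*

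$$\mathbb E\langle a,X\rangle=0,\qquad\mathbb E\langle a,X\rangle^2=s^2\|a\|^2,\qquad\mathbb E\langle a,X\rangle^4\le Cs^4\|a\|^4.\tag{5}$$

*From $\Psi$ and the lists, one can construct in polynomial time uniform distributions $\mu_1,\dots,\mu_M$ on equally long lists in $\mathbb Q^d$, with $d\le D\,\mathrm{poly}(|\Psi|)$, such that:*

1. *If $\Psi$ is satisfiable, one linear map $A$ sends $\mu_y$ to $\nu_y$ for every $y$.*
2. *If $\Psi$ is unsatisfiable, then $|\mu_y(\Omega)-\mu_{y'}(\Omega)|\le\eta$ for all $y,y'$ and every Boolean combination $\Omega$ of $J$ halfspaces.*

*The polynomials depend only on $J$, $C$ and $\eta$.*

For a Lipschitz loss, second moments can be matched almost for free. A mass of order $B^{-2}$ at distance $B$ changes the covariance by a constant, but changes the loss by only $O(1/B)$. Therefore only the means need to agree. Below, $H$ denotes entropy.

**Lemma 2.** *Fix $M$ and an output function $f$ on $\mathbb R^k$ with Lipschitz losses $\ell_y=-\log[f]_y$. Fix a positive rational probability vector $\pi$. Fix finitely supported distributions $\nu_1,\dots,\nu_M$ on $\mathbb Q^k$ with rational probabilities and a common mean. For every tame $F$ and every $\varepsilon>0$, it is NP-hard to distinguish*

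$$\log\mathcal P_f\le\sum_y\pi_y\,\mathbb E_{\nu_y}\ell_y+\varepsilon\qquad\text{from}\qquad\log\mathcal P_F\ge H(\pi)-\varepsilon.$$

*Proof.* Let $z_0$ be the common mean and $\Sigma_y$ the covariance of $\nu_y$. For a large integer $\lambda$, each $\lambda I-\Sigma_y$ is diagonally dominant with positive diagonal. Hence it equals $\sum_u a_{y,u}uu^T$ with rational $a_{y,u}\ge0$, where $u$ ranges over the vectors $e_i$ and $e_i\pm e_j$, $i<j$.

For a large integer $B$, define $\nu'_y$ as follows. Give mass $1-1/B$ to the centered version of $\nu_y$. Give mass $(1-1/B)a_{y,u}/(2B^2)$ to each of $\pm Bu$. Put the remaining mass, which is non-negative for large $B$, at zero. Then $\nu'_y$ has mean zero and covariance $(1-1/B)\lambda I$. Since $\ell_y$ is Lipschitz,

$$\mathbb E_{X\sim\nu'_y}\ell_y(z_0+X)=\mathbb E_{\nu_y}\ell_y+O(1/B).$$

Fix $B$ so that this error is at most $\varepsilon$. The supports are finite, so Eq. (5) holds for some $C$.

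Choose $\beta\in(0,1)$ with $\log(1+M\beta)\le\varepsilon/2$. Let $J$ be the number of halfspaces that Definition 1 gives for $F$ and $\beta$. Choose $\eta\in(0,1)$ with $\eta\log(2/\beta)\le\varepsilon/2$. Apply Lemma 1 to the $\nu'_y$. By repeating the lists, form a dataset in which $y\sim\pi$ and $h\sim\mu_y$.

If $\Psi$ is satisfiable, $W=A$ and $b=z_0$ give the first bound.

Suppose that $\Psi$ is unsatisfiable, and take any $W,b$. Define $\bar F$ on each cell as the value of $F$ at one point of that cell. Then

$$-\log[F(Wh+b)]_y\ge u_y(h):=-\log\big([\bar F(Wh+b)]_y+\beta\big).$$

The function $u_y$ is constant on the cells of $J$ halfspaces in $\mathbb R^d$, and it varies by at most $\log(2/\beta)$. Lemma 1 therefore gives $\mathbb E_{\mu_y}u_y\ge\mathbb E_{\mu_1}u_y-\varepsilon/2$. By Gibbs' inequality, $\sum_y\pi_yu_y(h)\ge H(\pi)-\log(1+M\beta)$ for every $h$. These two estimates give the second bound. ∎

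We can now show that the nonlinearity used to break the bottleneck also makes training hard.

**Theorem 2.** *Fix $M\ge2$. Suppose that $\varphi=\log g$ is Lipschitz and not affine, and that $f_g$ is tame. Then there is $c>1$ such that approximating $\mathcal P_{f_g}$ within a factor $c$ is NP-hard.*

*Proof.* For some $v$, the function $s\mapsto\varphi(s)-\varphi(s+v)$ is not constant. Otherwise $\varphi-\varphi(0)$ would be additive and continuous, and so linear. Thus

$$s\mapsto\ell_1(ve_1+s\mathbf 1)=\log\big(1+ne^{\varphi(s)-\varphi(s+v)}\big)$$

is non-constant. It is bounded because $\varphi$ is Lipschitz, so it is not convex. By continuity, there are rational vectors $z_0,u$ with

$$\tfrac12\ell_1(z_0+u)+\tfrac12\ell_1(z_0-u)<\ell_1(z_0).$$

Let $\nu_1$ be uniform on $z_0\pm u$, and let every other $\nu_y$ be the point mass at $z_0$. For $\pi=f_g(z_0)$,

$$\sum_y\pi_y\mathbb E_{\nu_y}\ell_y<\sum_y\pi_y\ell_y(z_0)=H(\pi).$$

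The left side remains below $H(\pi)$ for a nearby rational $\pi$. Lemma 2 with $F=f_g$ and small $\varepsilon$ completes the proof. ∎

If $\varphi$ is affine, $f_g$ is softmax with rescaled logits. Hence, within this class and unless $\mathsf P=\mathsf{NP}$, only the functions of softmax form can be trained efficiently to arbitrary accuracy.

### 3.3 Sigsoftmax

For sigsoftmax, we determine the exact perplexity at which a good layer can be hidden.

**Theorem 3.** *Fix $M$.*

1. *If $M\ge3$, then for every tame $F$ and every $\varepsilon>0$, it is NP-hard to distinguish*
$$\mathcal P_{ss}\le2\sqrt{M-1}+\varepsilon\qquad\text{from}\qquad\mathcal P_F\ge M-\varepsilon.$$
2. *If $M\ge5$ and $1\le P_0<2\sqrt{M-1}$, there are $\varepsilon>0$ and a non-decreasing $g$ with tame $f_g$ such that the following holds. On every dataset with $\mathcal P_{ss}\le P_0$, one linear program finds an $f_g$ layer with perplexity at most $M-\varepsilon$.*

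*Proof of part 1.* For an integer $R\ge1$, let

$$\tau=\begin{cases}1&\text{with probability }R/(R+1),\\-R&\text{with probability }1/(R+1).\end{cases}\tag{6}$$

For rational $v,S>0$, let $\nu_y$ be the distribution of

$$z=\tau\,(ve_y-S\mathbf 1).\tag{7}$$

Since $\mathbb E\tau=0$, every $\nu_y$ has mean zero.

Let $S\to\infty$ and use Eq. (3). When $\tau=1$, the correct margin is doubled, and the loss tends to $\log(1+ne^{-2v})$. When $\tau=-R$, the incorrect margin is not doubled, and the loss tends to $\log(1+ne^{Rv})\le\log M+Rv$. The limit of the expected loss is therefore at most

$$\log(1+ne^{-2v})+v+\frac{\log M}{R+1}.$$

At $v=\frac12\log n$, the first two terms sum to $\log(2\sqrt n)$. Choose a rational $v$ near this value, then a large $R$, and then a large $S$. Lemma 2 with uniform $\pi$ proves the claim. ∎

*Proof of part 2.* Let $\Theta=\log(2\sqrt n)$ and $r_y(z)=z_y-\frac1n\sum_{m\ne y}z_m$. We first show that the loss of sigsoftmax satisfies

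$$\ell_y(z)\ge\Theta-r_y(z).\tag{8}$$

For $m\ne y$, put $s_m=1$ if $\xi_m>0$ and $s_m=2$ otherwise. Define a probability vector by $q_m=1/(ns_m)$ and $q_y=1-\sum_{m\ne y}q_m$. Eq. (2) and Gibbs' inequality give

$$\ell_y(z)\ge\log\Big(1+\sum_{m\ne y}e^{s_m\xi_m}\Big)\ge H(q)+\sum_{m\ne y}q_ms_m\xi_m=H(q)-r_y(z).$$

If a fraction $x$ of the $n$ indices have $s_m=1$, then

$$H(q)=x\log n+\frac{1-x}2\log(2n)-\frac{1-x}2\log\frac{1-x}2.$$

This is concave in $x$. It equals $\Theta$ at $x=0$ and $\log n$ at $x=1$. Since $n\ge4$, we have $\log n\ge\Theta$, and Eq. (8) follows.

Write $\log P_0=(1-\eta)\Theta$ with $0<\eta\le1$. Minimize the average of $\max\{0,1-r_{y_t}(Wh_t+b)\}$, which is a linear program. By Eq. (8) and $\ell_y\ge0$,

$$\max\{0,1-r_y(z/\Theta)\}\le\ell_y(z)/\Theta.$$

Hence the optimum is at most $1-\eta$. At an optimal solution, the average of $\min\{r_y,1\}$ over the dataset is at least $\eta$.

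Let $G(x)$ be $x$ clipped to $[-n,1]$. We have $\sum_cG(r_c)\le0$. Indeed, if some $r_c<-n$, one term is $-n$ and the other $n$ terms are at most one. Otherwise the sum is at most $\sum_cr_c=0$.

Take $g=1+\lambda G$ with $\lambda=\eta/(2n^2)$. The function $f_g$ is tame by Appendix B. Use $(r_c)_c$ as logits, which are affine in $h$. Token $y$ then has probability at least $(1+\lambda G(r_y))/M$. Since $G(r_y)\ge\min\{r_y,1\}$ and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the average loss is at most

$$\log M-\lambda\eta+\lambda^2n^2=\log M-\frac{\eta^2}{4n^2}.\qquad∎$$

Taking $F=f_{ss}$ in part 1 shows that approximating $\mathcal P_{ss}$ within any factor below $M/(2\sqrt{M-1})$ is NP-hard. This number exceeds $\sqrt M/2$, so it is within $1/2$ of the factor in Theorem 1.

Eq. (7) also shows, without any complexity assumption, that Theorem 1 is nearly tight. Use uniform labels and hidden vectors $h\sim\nu_y$. Sigsoftmax reaches perplexity $2\sqrt{M-1}+\varepsilon$. All class means are equal and the softmax loss is convex, so Jensen's inequality gives $\mathcal P_s=M$.

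Theorem 3 fixes $M$ and lets $d$ grow, whereas the bottleneck concerns $d\ll M$. The next theorem treats that regime and needs no tameness assumption.

**Definition 2.** An *order-preserving layer* is a map from $h$ to a probability vector $p(h)$ for which there are affine logits $z=Wh+b$ such that $z_i\ge z_j$ implies $p_i(h)\ge p_j(h)$. In a mixture of such layers, the weights may be arbitrary functions of $h$.

This includes Eq. (1) for every non-decreasing $g$, even one that is learned as in [7] or chosen separately for each hidden vector.

**Theorem 4.** *Fix a rational $\alpha\in(0,\frac12]$, $\varepsilon\in(0,1]$ and $K\in\mathbb N$, and let $M$ be part of the input. Among datasets with $d\le M^\varepsilon$, it is NP-hard to distinguish the following cases:*

1. *$\mathcal P_{ss}\le M^{\alpha+\varepsilon}$.*
2. *Every mixture of $K$ order-preserving layers has perplexity at least $M^{2\alpha-\varepsilon}$.*

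The proof is in Appendix A.3. When sigsoftmax can reach $M^\alpha$, Theorem 1 finds a layer with perplexity at most about $M^{\min\{2\alpha,1\}}$. Theorem 4 shows that this exponent is optimal at every $\alpha\in(0,1]$ unless $\mathsf P=\mathsf{NP}$. The case $\alpha>\frac12$ follows from the case $\alpha=\frac12$.

## 4 Comparison of output functions

Kanai et al. also evaluated the sigmoid-based function and the two mixtures. These functions can put a cap on the loss of a confident mistake. As a result, they behave like the noisy halfspaces of [8, 11].

**Theorem 5.** *Fix $M\ge2$. Let $f$ be the sigmoid-based function, or MoS or MoSS as in Sec. 2.3 with fixed $K\ge2$. For every tame $F$ and every $\varepsilon>0$, it is NP-hard to distinguish $\mathcal P_f\le1+\varepsilon$ from $\mathcal P_F\ge M-\varepsilon$.*

*Proof.* These functions have Lipschitz losses, since log-sum-exp preserves the Lipschitz property. We again use Eq. (7).

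For the sigmoid-based function, as $S\to\infty$, the loss tends to $\log(1+ne^{-v})$ when $\tau=1$ and to $\log M$ when $\tau=-R$.

For a mixture, feed Eq. (7) to the first component and zero logits to the others. Use constant rational gate logits, and let $1-\beta$ be the weight of the first component. Since $\varphi'\ge1$, the loss is at most $\log(1+ne^{-v})-\log(1-\beta)$ when $\tau=1$. It is at most $\log(M/\beta)$ when $\tau=-R$.

Choose $v$ large and $\beta$ small, then $R$ large, and then $S$ large. In each case, the expected loss becomes arbitrarily small. Lemma 2 with uniform $\pi$ applies. ∎

Table 1 summarizes the results. For example, at the Penn Treebank vocabulary size $M=10{,}000$, the threshold of sigsoftmax is about $200$. Its best approximation factor lies between $50$ and $50.5$.

**Table 1:** Training on fixed hidden vectors for fixed $M\ge3$, assuming $\mathsf P\ne\mathsf{NP}$. The last column is the infimum of the perplexity ratios achievable in polynomial time.

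| Output function | Perplexity that is hard to tell from $M-\varepsilon$ | Best approximation factor |
|---|---|---|
| Softmax | none below it | $1$ |
| Sigsoftmax | $2\sqrt{M-1}+\varepsilon$ | between $\frac{M}{2\sqrt{M-1}}$ and $\frac{\sqrt M+1}2$ |
| Sigmoid-based | $1+\varepsilon$ | $M$ |
| MoS, MoSS (affine logits, $K\ge2$) | $1+\varepsilon$ | $M$ |

## 5 Conclusion

In this paper, we measured the advantage of sigsoftmax over softmax in perplexity and asked how much of it can be found efficiently. On fixed hidden vectors, sigsoftmax can reach nearly the square root of the perplexity of softmax, and no less. Unless $\mathsf P=\mathsf{NP}$, essentially none of this advantage can be guaranteed in polynomial time.

These are worst-case results. They do not conflict with the gains observed on natural text, and they do not exclude predictors that apply a large additional network to the hidden vectors. It remains open whether the square-root threshold holds against all efficient predictors under an average-case assumption.

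# Appendix

## A Proofs of theorems

### A.1 The algorithm of Theorem 1

The optimum of softmax need not be attained, so we first bound the size of a near-optimal solution.

Let $\delta=1/\lceil10/\varepsilon\rceil$. Take weights with average softmax loss at most $\log\mathcal P_s+\delta$. Each difference $\xi_{t,m}=z_{t,m}-z_{t,y_t}$ is at most the loss of example $t$, and so at most $N(\log M+1)$. Let $u_{t,m}$ be $\max\{\xi_{t,m},-\log(M/\delta)\}$ rounded up to a multiple of $\delta$.

The inequalities $\xi_{t,m}(W,b)\le u_{t,m}$ for $m\ne y_t$ form a feasible linear system of polynomial bit length. Hence it has a solution of norm at most $2^{\mathrm{poly}}$ [10]. Any solution increases each loss by at most $2\delta$, because

$$1+\sum_{m\ne y_t}e^{u_{t,m}}\le e^\delta\Big(1+\delta+\sum_{m\ne y_t}e^{\xi_{t,m}}\Big).$$

The softmax loss is convex, has Lipschitz constant at most $2^{\mathrm{poly}}$, and can be evaluated to any precision in polynomial time. The ellipsoid method [10] therefore minimizes it over a ball of radius $2^{\mathrm{poly}}$ to within $\delta$ in polynomial time.

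Finally, add one integer to all biases so that all logits on the dataset are at least $\log(1/\delta)$. Every sigmoid factor then lies in $[1/(1+\delta),1]$, so switching to sigsoftmax costs at most $\delta$. The total excess loss is at most $5\delta\le\varepsilon/2\le\log(1+\varepsilon)$. ∎

### A.2 Proof of Lemma 1

We use the following result of [12], in the form of Theorem 2.1 of [4].

**Smooth Label Cover.** *For all $\zeta,\gamma>0$, there are integers $\Lambda,\Lambda'$ depending on $\zeta,\gamma$, and an integer $t$ depending only on $\zeta$, with the following property. A formula $\Psi$ can be mapped in polynomial time to a regular graph $(\mathcal V,\mathcal E)$ with maps $p_{e,x}:[\Lambda]\to[\Lambda']$, one for each edge $e$ and endpoint $x$. A labeling $\iota:\mathcal V\to[\Lambda]$ satisfies $e=\{x,x'\}$ if $p_{e,x}(\iota(x))=p_{e,x'}(\iota(x'))$. Moreover:*

- *If $\Psi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $\zeta$ fraction.*
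- *For every $x$ and all $i\ne i'$, at most a $\gamma$ fraction of the edges at $x$ have $p_{e,x}(i)=p_{e,x}(i')$.*
- *Every fiber $p_{e,x}^{-1}(j)$ has at most $t$ elements.*
- *For every $\delta>0$, a set containing a $\delta$ fraction of the vertices induces at least a $\delta^2/2$ fraction of the edges.*

Set $\delta=\eta/(2J)$. We choose $\theta\in(0,1)$ in the last step, depending only on $J,C,\eta$. We then use

$$\zeta=\frac{\delta^2\theta^4}{64},\qquad t=t(\zeta),\qquad\gamma=\frac{\delta^2\theta^4}{1024\,t^4}.$$

**Construction.** Let $d=D\Lambda|\mathcal V|$. Write $w\in\mathbb R^d$ in blocks $w_{x,i}\in\mathbb R^D$, and let $w_x=(w_{x,i})_{i\in[\Lambda]}$. Let $\mathcal H$ be the subspace defined by

$$\sum_{i\in p_{e,x}^{-1}(j)}w_{x,i}=\sum_{i\in p_{e,x'}^{-1}(j)}w_{x',i}\qquad\text{for all }e=\{x,x'\}\text{ and }j\in[\Lambda'].\tag{9}$$

The orthogonal projection $\Pi$ onto $\mathcal H$ is rational and computable in polynomial time.

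To sample from $\mu_y$, choose a uniform vertex $x$ and independent $X_1,\dots,X_\Lambda\sim\nu_y$. Let $\tilde X$ contain $X_i$ in block $(x,i)$ and zero elsewhere. Output $h=\Pi\tilde X$. If the input lists have length $Q$, the output lists have length $|\mathcal V|Q^\Lambda$, which is polynomial. For $w\in\mathcal H$,

$$\langle w,h\rangle=\sum_i\langle w_{x,i},X_i\rangle.\tag{10}$$

Since $h\in\mathcal H$, every linear form in $h$ is of this type.

**Satisfiable case.** Let $\iota$ satisfy all edges. For $a\in\mathbb R^D$, put $w_{x,\iota(x)}=a$ for every $x$, and set the other blocks to zero. This vector satisfies Eq. (9), and Eq. (10) gives $\langle w,h\rangle=\langle a,X_{\iota(x)}\rangle$. Taking $a=e_1,\dots,e_D$ gives the rows of a matrix $A$ with $Ah=X_{\iota(x)}\sim\nu_y$.

**Few vertices have a dominant block.** From now on, $\Psi$ is unsatisfiable. For $w\in\mathcal H$, let $m_x=\max_i\|w_{x,i}\|$. Call $x$ *heavy* for $w$ if $m_x\ge\theta\|w_x\|>0$. We claim that less than a $\delta$ fraction of the vertices are heavy.

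Suppose otherwise. For heavy $x$, define

$$I_x=\{i:\|w_{x,i}\|\ge m_x/2\},\qquad I'_x=\{i:\|w_{x,i}\|\ge m_x/(4t)\}.$$

Then $|I_x|\le4/\theta^2$ and $|I'_x|\le16t^2/\theta^2$. Call an edge *good* if both endpoints are heavy and $p_{e,x}$ is injective on $I'_x$ at both endpoints. By a union bound over pairs of labels, injectivity fails at a heavy endpoint on at most a fraction $\gamma(16t^2/\theta^2)^2=\delta^2/4$ of the edges. Hence at least a $\delta^2/4$ fraction of the edges are good.

Consider an endpoint $x$ of a good edge. The fiber that contains a largest block has a sum of norm at least $m_x-(t-1)m_x/(4t)>3m_x/4$. A fiber that misses $I_x$ contains at most one member of $I'_x$, so its sum has norm less than $m_x/2+m_x/4$.

Therefore, for an index $j$ that maximizes the norm of the common vector in Eq. (9), the two fibers of $j$ meet $I_x$ and $I_{x'}$ respectively. Label each heavy vertex independently and uniformly from its set $I_x$, and label the others arbitrarily. Each good edge is satisfied with probability at least $\theta^4/16$. The expected fraction of satisfied edges is at least $\zeta$, a contradiction.

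**The other vertices hide the token.** Take $J$ halfspaces with normals $w^{(1)},\dots,w^{(J)}\in\mathcal H$. At most a $J\delta=\eta/2$ fraction of the vertices are heavy for some normal. Condition on any other vertex $x$.

A form with $w^{(j)}_x=0$ vanishes for every $y$, so we may discard it. For the other forms, let

$$U_{ij}=\frac{\langle w^{(j)}_{x,i},X_i\rangle}{s\|w^{(j)}_x\|},\qquad U_j=\sum_iU_{ij}.$$

Define $\Gamma_{ij}$ and $\Gamma_j$ in the same way from independent $\mathcal N(0,s^2I)$ vectors. The law of $\Gamma=(\Gamma_j)_j$ does not depend on $y$, and each $\Gamma_j$ is standard normal. For each $i$, the vectors $(U_{ij})_j$ and $(\Gamma_{ij})_j$ have the same mean and covariance. Since $x$ is not heavy, Eq. (5) gives

$$\sum_i\mathbb E|U_{ij}|^3\le C\theta,\qquad\sum_i\mathbb E|\Gamma_{ij}|^3\le2\theta.$$

A cell of the halfspaces corresponds to an event $U\in O$, where $O$ is a product of half-lines. For $\omega>0$, products of smooth steps give functions $0\le\chi_-\le1_O\le\chi_+\le1$. They agree unless some coordinate is within $\omega$ of its threshold. Their third partial derivatives are bounded by $c_0/\omega^3$ for an absolute constant $c_0$.

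Replace the $X_i$ by Gaussian vectors one at a time, as in Lindeberg's argument. The Taylor terms of order at most two cancel, which leaves

$$|\mathbb E\chi_\pm(U)-\mathbb E\chi_\pm(\Gamma)|\le\frac{c_0}{6\omega^3}\sum_i\mathbb E\Big[\Big(\sum_j|U_{ij}|\Big)^3+\Big(\sum_j|\Gamma_{ij}|\Big)^3\Big]\le\frac{c_0J^3C\theta}{\omega^3}.$$

Also, $\mathbb E[\chi_+(\Gamma)-\chi_-(\Gamma)]\le J\omega$. Thus

$$|\Pr(U\in O)-\Pr(\Gamma\in O)|\le J\omega+c_0J^3C\theta/\omega^3.$$

Choose $\omega$ and then $\theta$ so that the right side is at most $\eta/2^{J+2}$. The set $\Omega$ is a union of at most $2^J$ cells. Its conditional probabilities under $y$ and $y'$ therefore differ by at most $\eta/2$. The excluded vertices contribute at most another $\eta/2$. ∎

### A.3 Proof of Theorem 4

We need distributions for which the constant $C$ in Eq. (5) does not grow with $M$, and whose dimension is much smaller than $M$. We first treat $\alpha=\frac12$.

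**Construction.** Let $r=\lceil2/\varepsilon\rceil$, $R=\lceil4/\varepsilon\rceil$ and $J=\lceil8K/\varepsilon\rceil$. Choose an integer $B$ so large that

$$q=\frac{R(r+1)}{B^2+R(r+1)}\qquad\text{satisfies}\qquad q(1+4B)\le\varepsilon/4.$$

For an integer $m$ chosen below, let the tokens be the tuples in $[m]^r$, so that $M=m^r$. Let $D=rm+1$, with coordinates $0$ and $(j,i)\in[r]\times[m]$. Let $a_y$ equal $-1$ at coordinate $0$, equal $1$ at each $(j,y_j)$, and vanish elsewhere. Put $\Pi_y=I-a_ya_y^T/(r+1)$.

Let $Z\in\{\pm1\}^D$ have unbiased 4-wise independent coordinates. It can be drawn uniformly from an explicit list of length $\mathrm{poly}(D)$ [1]. With $\tau$ as in Eq. (6), define $\nu_y$ by

$$X=\begin{cases}\tau a_y&\text{with probability }1-q,\\B\,\Pi_yZ&\text{with probability }q.\end{cases}$$

These distributions are uniform on lists of a common length $\mathrm{poly}(m)$, and they have mean zero. Since $\mathbb E\tau^2=R$, the covariance is

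$$(1-q)R\,a_ya_y^T+qB^2\Pi_y=s^2I,\qquad s^2=qB^2=(1-q)R(r+1)\ge1.$$

Eq. (5) holds with $C=R^4(r+1)^2+3B^4$, which is independent of $m$.

Apply Lemma 1 with $J$, $C$ and $\eta=1/J$. Form the dataset with uniform $y$ and $h\sim\mu_y$. Choose $m$, polynomial in $|\Psi|$, so large that

$$d+1\le m^2,\qquad m\ge2^{4/\varepsilon},\qquad M^{\varepsilon/2}\ge2J.$$

The first condition can be met because $d\le(rm+1)\,\mathrm{poly}(|\Psi|)$. The reduction runs in polynomial time, and $d+1\le M^\varepsilon$.

**Satisfiable case.** Recover $X=Ah$. With $v=\frac12\log m$, give token $c$ the logit

$$z_c=SX_0+v\sum_{j=1}^rX_{(j,c_j)}.$$

We bound the loss as $S\to\infty$ in three cases.

- If $X=a_y$, Eq. (3) gives the limit $r\log(1+(m-1)e^{-2v})\le r\log2\le\frac\varepsilon4\log M$.
- If $X=-Ra_y$, the limit is $r\log(1+(m-1)e^{Rv})\le(1+R/2)\log M$. This case has probability at most $1/(R+1)$, so it contributes at most $(\frac12+\frac\varepsilon4)\log M$.
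- If $X=B\Pi_yZ$, every coordinate of $X$ is at most $2B$ in absolute value. The logits differ by at most $4Brv=2B\log M$. Since $\varphi'\le2$, the loss is at most $(1+4B)\log M$ for every $S$. This case contributes at most $\frac\varepsilon4\log M$.

For large $S$, the average loss is therefore less than $(\frac12+\varepsilon)\log M$.

**Unsatisfiable case.** Consider one order-preserving layer with logits $z=Wh+b$. Let $\mathrm{rk}(y,h)$ be the number of tokens $c$ with $z_c\ge z_y$. Then $p_y(h)\le1/\mathrm{rk}(y,h)$.

Draw $y,c_1,\dots,c_J$ independently and uniformly. Consider the event that $z_y>z_{c_j}$ for all $j$. If $h\sim\mu_1$ is independent of these tokens, the event has probability at most $1/(J+1)$ by symmetry. For fixed tokens, it is an intersection of $J$ halfspaces in $h$. By Lemma 1, its probability under $h\sim\mu_y$ is at most $2/J$.

Whenever $\mathrm{rk}(y,h)\le M/(2J)$, a union bound shows that the event has probability at least $\frac12$ over $c_1,\dots,c_J$. Hence at most a $4/J$ fraction of the dataset has such a small rank.

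For a mixture of $K$ layers, all $K$ ranks exceed $M/(2J)$ on a fraction at least $1-4K/J\ge1-\varepsilon/2$ of the dataset. On these examples, the correct token has probability at most $2J/M$, whatever the mixture weights are. Since losses are non-negative, the average loss is at least

$$(1-\varepsilon/2)\log\frac M{2J}\ge(1-\varepsilon)\log M.$$

**General $\alpha$.** Append a zero coordinate to every hidden vector. Add a new example whose hidden vector is the new basis vector and whose token is fixed. Repeat examples so that the new one makes up a $1-2\alpha$ fraction of the dataset.

In the satisfiable case, the new column of $W$ makes the loss of this example arbitrarily small without changing the other logits. The average loss is then at most $(\alpha+\varepsilon)\log M$. In the unsatisfiable case, the original examples alone contribute at least $2\alpha(1-\varepsilon)\log M\ge(2\alpha-\varepsilon)\log M$. ∎

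## B Properties of output functions

In this section, we verify the tameness claims. We call a bounded real function tame if it satisfies the condition of Definition 1.

Bounded continuous monotone functions of one affine form are tame. Tameness is preserved by uniform limits and by affine substitution. A continuous function, on a compact box, of finitely many tame functions is also tame, by uniform continuity and a common refinement of the cells. This covers the clipped function in Theorem 3. It also shows that a mixture is tame when its components and gate are.

**Lemma 3.** *Suppose that $\varphi=\log g$ is continuously differentiable and that $\varphi'$ has a finite positive limit at $-\infty$. Suppose also that, at $+\infty$, either $\varphi'$ has a finite positive limit or $\varphi$ has a finite limit. Then $f_g$ is tame.*

*Proof.* Let $\psi(x,x')=\sigma(\varphi(x)-\varphi(x'))$. With $\psi_m=\psi(z_m,z_y)$,

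$$[f_g(z)]_y=\Big(1+\sum_{m\ne y}\frac{\psi_m}{1-\psi_m}\Big)^{-1}.$$

The right side extends continuously to $[0,1]^{n}$. It is therefore enough to show that $\psi$ is tame. Fix $\beta>0$.

First suppose that $\varphi'$ has positive limits $a_\pm$ at $\pm\infty$. There are $a,a'>0$ such that $\varphi(x)-\varphi(x')\ge a(x-x')-a'$ whenever $x\ge x'$. Thus, for large $T$, $\psi$ is within $\beta$ of one when $x-x'>T$, and within $\beta$ of zero when $x-x'<-T$. On the strip $|x-x'|\le T$, it is within $\beta$ of the tame function $\sigma(a_\pm(x-x'))$ once $\pm x$ is large enough. The rest of the strip is compact, and a fine grid handles it. Since $\beta$ is arbitrary, $\psi$ is tame.

Next suppose that $\varphi$ has a finite limit at $+\infty$. Choose $T$ so that $\varphi$ varies by at most $\beta$ on $[T,\infty)$. Modify $\varphi$ above $T$ so that the first case applies, and let $\tilde\psi$ be the resulting tame function. Then $\psi(x,x')$ is within $\beta$ of $\tilde\psi(\min\{x,T\},\min\{x',T\})$. On each of the four regions cut out by $x=T$ and $x'=T$, this is an affine substitution in $\tilde\psi$. Hence $\psi$ is tame. ∎

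The limits of $\varphi'$ at $(-\infty,+\infty)$ are $(1,1)$ for softmax and $(2,1)$ for sigsoftmax. For the sigmoid-based function, $\varphi'\to1$ at $-\infty$ and $\varphi\to0$ at $+\infty$. Therefore these three functions, MoS and MoSS are all tame.
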